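# The exact power cost of misspecification robustness for LR- and $C(\alpha)$-type tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much power a test must give up when a likelihood model is correct in order to keep its level when the model is wrong. The question arises from the LR-$C(\alpha)$ statistic of Dufour and Tuvaandorj (2025), which adds an information-matrix correction to the likelihood ratio (LR) statistic.

We obtain the exact third-order power envelope over all tests whose rejection probability under local misspecification is at most $\alpha+c\,n^{-1/2}+o(n^{-1/2})$. Any fixed number of restrictions and nuisance parameters is allowed. Measured in observations, the cost of robustness is a squared mean curvature of the model times an explicit function of the tolerance $c$. Only the trace of the information-matrix discrepancy has to be paid for. The LR test with an estimated weighted chi-square critical value corrects exactly this trace. The LR-$C(\alpha)$ test also corrects the traceless part and, with two or more restrictions, is dominated except in a case that we identify.

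For $q$ Gaussian means the LR-$C(\alpha)$ test loses $q$ times the minimum. In linear regression the familiar cost of sandwich standard errors cannot be avoided. In a Cauchy model robustness is free.

## 1 Introduction

Kent (1982) and White (1982) studied likelihood inference when the information matrix equality fails, in which case the LR statistic generally loses its chi-square limit. Dufour and Tuvaandorj (2025), hereafter DT, restore that limit by correcting the restricted and unrestricted criteria separately. At interior maximum likelihood estimates, their statistic $\mathrm{LRC}_\alpha$ equals LR whenever the Hessian and the outer-product estimates of the information agree. In a correct model these estimates differ by sampling error, so the correction is noise. DT also mention a second repair, which takes the critical value from an estimated weighted chi-square law, and leave its study open (their Remark 4.2(4)).

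This paper asks how much of that noise is necessary, and whether it is better to correct the statistic or the critical value. The tests agree to first order under the model, so we compare average power at order $1/n$. Losses are expressed as deficiencies, that is, as numbers of observations. There are three findings.

1. **A sharp bound.** Every test whose level is accurate to $o(n^{-1/2})$ under local misspecification loses at least $\kappa^2$ observations relative to the parametric envelope, and this is attained. The constant $\kappa$ combines the mean mixture and exponential curvatures of the model. No form is imposed on the test.

2. **The trade-off with size.** If overrejection by $c\,n^{-1/2}$ is tolerated, the minimal cost is $\kappa^2\Gamma(c/f\kappa)$. Here $f$ depends only on the level and the number of restrictions, and
$$\Gamma(x)=\sup_{b>x}\frac{(b-x)^2}{e^{b^2}-1}.\tag{1.1}$$

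3. **Statistic or critical value.** Correcting the critical value pays for the trace and changes nothing else in the deficiency of the LR test. Correcting the statistic also changes a traceless component that has no bearing on the level at this order.

Deficiency is due to Hodges and Lehmann (1970), who computed it for Student's test. Higher-order power theory within a parametric model was developed by Efron (1975), Pfanzagl and Wefelmeyer (1978), Kumon and Amari (1983) and Mukerjee (1990), among others. Pfanzagl (1985) treats general models at order $n^{-1/2}$. The closest work on robust procedures is Rothenberg (1988), who expands the power of particular robust regression tests, and Kauermann and Carroll (2001), who compute the extra variability of the sandwich estimator. These two papers evaluate given procedures. We know of no earlier lower bound at order $1/n$ over all robust tests, nor of the frontier (1.1) for this problem.

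Several ideas are borrowed. Least favourable null distributions go back to Lehmann and Stein (1948). Expressing a power loss as a variance on the boundary of the critical region is the idea of Bickel, Chibisov and van Zwet (1981). The function $\Gamma$ has the form of the Chapman and Robbins (1951) bound. Trading bounded harm under misspecification for performance at the model follows Bickel (1984) and Armstrong, Kline and Sun (2025), who treat first-order estimation. Trace corrections of chi-square statistics appear in Rao and Scott (1981).

Section 2 defines the tests and the criteria. Section 3 explains the argument informally for Gaussian means. Section 4 gives the assumptions and theorems, Section 5 applies them, and Section 6 concludes. The proofs follow the references.

**Notation.** Unmarked expectations are under the model distribution $P_0$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_0)$. The uniform distribution on the unit sphere of $\mathbb R^q$ is $\sigma$. For $\alpha\in(0,1)$, $r^2$ is the $(1-\alpha)$-quantile of $\chi^2_q$, and $f$ is the density of $\chi_q$ at $r$. For a symmetric $q\times q$ matrix function $a$, put $\bar a=\operatorname{tr}a/q$, $a^\circ=a-\bar a\,\mathrm{Id}$ and $\|a\|^2=\int E(u'au)^2\sigma(du)$. Then $\|a\|^2=\|\bar a\|^2+\|a^\circ\|^2$.

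## 2 Robust tests and their deficiency

Let $X_1,\dots,X_n$ be i.i.d., and let $l(x;\theta)=\log p(x;\theta)$ be a model log density with $\theta\in\Theta\subset\mathbb R^d$. Write $L_n$, $S_n$, $H_n$ and $I_n$ for the sample averages of the log density, the score, the negative Hessian and the outer product of the score. Partition $\theta=(\theta_1',\theta_2')'$, with $\theta_1\in\mathbb R^q$ and $1\le q\le d$. The null hypothesis fixes $\theta_1$ at the pseudo-true value, the maximizer of the expected log density.

Fix a null point $\theta_0$ with distribution $P_0$. An affine change of parameter, which preserves the hypothesis and the statistics below, makes $\theta_0=0$ and the information at $0$ equal to the identity. Let $s=(s_1',s_2')'$ and $\ddot l$ be the score and Hessian of one observation at $0$.

Let $\hat\theta$ and $\tilde\theta$ be the unrestricted and restricted maximum likelihood estimators. Put $H^{11}=(H_n^{-1})_{11}$ and $V=(H_n^{-1}I_nH_n^{-1})_{11}$. When the estimators are interior, the statistics of DT are
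$$\begin{aligned}
\mathrm{LR}&=2n\{L_n(\hat\theta)-L_n(\tilde\theta)\},\qquad \mathrm C_\alpha=nS_{n,1}'H^{11}V^{-1}H^{11}S_{n,1},\\
\mathrm{LRC}_\alpha&=\mathrm{LR}+\mathrm C_\alpha-nS_{n,1}'H^{11}S_{n,1},
\end{aligned}\tag{2.1}$$
with scores and matrices evaluated at $\tilde\theta$. This follows from their definitions (2.4)–(2.8); the last display of their Section 3 prints the adjustment with the opposite sign. Each test rejects above $r^2$.

The test **LRW** rejects when LR exceeds the $(1-\alpha)$-quantile of $\sum_j\hat\lambda_j\chi^2_{1,j}$. Here the chi-square variables are independent, and the $\hat\lambda_j$ are the eigenvalues of $(H^{11})^{-1}V$ at $\hat\theta$.

**Local misspecification.** A *local null sequence* with *tangent* $g$ is a sequence $P_n$ with $dP_n/dP_0=1+n^{-1/2}g_n$ such that:

- $g_n\to g$ in $L^2(P_0)$, and $\limsup_nE|g_n|^k<\infty$ for every $k$;
- the score has mean zero under $P_n$ at some $\theta_n=(0,n^{-1/2}b_n)$, with $b_n$ bounded.

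Under Assumptions 1–3 below, $\theta_n$ is the pseudo-true value for large $n$. The sequence is *correctly specified* if $P_n=P_{\theta_n}$.

For $c\in[0,\infty]$, a sequence of possibly randomized tests $\varphi_n$ is **$c$-robust** if $E\varphi_n=\alpha+o(n^{-1/2})$ and
$$\limsup_n\sqrt n\,(E_{P_n}\varphi_n-\alpha)\le
\begin{cases}0&\text{for correctly specified local null sequences,}\\ c&\text{for all local null sequences.}\end{cases}\tag{2.2}$$
Thus $c=\infty$ asks for validity within the model only. Any test whose null rejection probability is $\alpha+O(1/n)$ along these sequences is $0$-robust.

**Deficiency.** Fix $t>0$. Let $\beta_n(\varphi)$ be the power at $\theta=(n^{-1/2}tu,0)$, averaged over $u\sim\sigma$. Let $\beta_n^*(a)$ be its maximum over all tests with $E\varphi=a$. The first-order power is $\beta(t)=P\{\chi^2_q(t^2)>r^2\}$, so one more observation adds about $t\beta'(t)/2n$ to the power. We therefore define
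$$D_n(\varphi_n)=\frac{2n}{t\beta'(t)}\{\beta_n^*(E\varphi_n)-\beta_n(\varphi_n)\},\tag{2.3}$$
and write $D$ for the limit when it exists.

**Curvatures.** Let $\Pi_2$ be the projection on the span of $s_2$. Let $h^\perp$ be the residual of $h$ after projection on the span of $1$ and $s$. Define
$$w=-\ddot l_{11}^{\;\perp},\qquad m=(\ddot l_{11}+s_1s_1')^\perp .$$
These are the exponential and mixture curvatures in the tested directions (Efron, 1975; Amari, 1985). With $F(x)=\int e^{xu_1}\sigma(du)$, put
$$\tau=\frac{tF(tr)}{F'(tr)},\qquad \tau^\circ=\tau-\frac qr .$$
The power series of $F$ shows that $\tau^\circ>0$. Also $\tau\to q/r$ as $t\to0$, and $\tau\to\infty$ as $t\to\infty$. Finally, let
$$\begin{aligned}
\pi_2&=\tfrac1{2q}\Pi_2\big(r|s_1|^2+\tau\operatorname{tr}\ddot l_{11}\big),& D_0&=\|\pi_2\|^2,\\
\pi^\perp&=\tfrac12\{r\bar m+(r-\tau)\bar w\},&\kappa&=\|\pi^\perp\|.
\end{aligned}\tag{2.4}$$

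## 3 Gaussian means

This section is heuristic, and the proofs do not use it. Take the model $N(\theta,\mathrm{Id}_q)$. Let $Z=\sqrt n\bar X$, $e=Z/|Z|$ and $B=\sqrt n\{I_n(0)-\mathrm{Id}\}$. Up to smaller terms, each test rejects when $|Z|>r+\gamma/\sqrt n$, where
$$\gamma_{\rm LR}=0,\qquad\gamma_{\rm LRW}=\frac r2\,\frac{\operatorname{tr}B}{q},\qquad\gamma_{\rm LRC}=\frac r2\,e'Be .$$
Moving the optimal boundary by $\gamma/\sqrt n$, with $E\gamma=0$, costs $E\gamma^2$ observations.

Suppose the true covariance is $\mathrm{Id}+\Sigma/\sqrt n$. The rejection probability then changes by $n^{-1/2}f\{r\operatorname{tr}\Sigma/2q-E_\Sigma\gamma\}$. A robust test must therefore use $\gamma$ as an estimator of $r\operatorname{tr}\Sigma/2q$ that is never biased downward and is unbiased at $\Sigma=0$.

The Cramér–Rao inequality gives $E\gamma^2\ge r^2/2q$, which LRW attains. The $\mathrm{LRC}_\alpha$ test estimates all of $\Sigma$ and pays $r^2/2$. If some downward bias is allowed, the Chapman–Robbins inequality takes over and produces (1.1). An arbitrary test need not have a boundary of this form, so the actual proof uses a dual inequality that holds for every test.

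## 4 The power envelope

**Assumption 1 (Smoothness and identification).** The set $\Theta$ is compact and convex, with $0$ in its interior, and $P_\theta\ne P_0$ for $\theta\neq0$. The densities are positive and $l(x;\cdot)$ is four times continuously differentiable. Its derivatives of orders one to four are bounded, uniformly in $\theta$, by a function with all moments finite under $P_0$.

**Assumption 2 (Local likelihood ratios).** For each $k$, $E\{p(X;\theta)/p(X;0)\}^k$ is bounded on some neighbourhood of $0$.

**Assumption 3 (Nondegeneracy).** The information at $0$ is nonsingular, and $\limsup_{|v|\to\infty}|Ee^{iv's_1}|<1$.

Assumptions 1 and 2 justify differentiation under the integral, so the Bartlett identities hold through order three. Cramér's condition is needed only for $s_1$.

**Theorem 4.1 (The cost of robustness).** *Let Assumptions 1–3 hold. For every $t>0$ and $c\in[0,\infty]$,*
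$$\inf_{\varphi\ c\text{-robust}}\ \liminf_{n\to\infty}D_n(\varphi_n)=D_0+\kappa^2\,\Gamma\!\left(\frac{c}{f\kappa}\right),\tag{4.1}$$
*where $\Gamma(0)=1$, $\Gamma(\infty)=0$, and the last term is zero if $\kappa=0$. The infimum is attained for $c=0$ and $c=\infty$. It is unchanged if we allow only tests for which $D_n$ converges and which compare $\mathrm{LRC}_\alpha$ with a critical value within $n^{-1/4}$ of $r^2$.*

**Theorem 4.2 (The four tests).** *Let Assumptions 1–3 hold. The LRW, $\mathrm{LRC}_\alpha$ and $\mathrm C_\alpha$ tests are $0$-robust. Along a local null sequence with tangent $g$, the LR test rejects with probability*
$$\alpha+\tfrac12n^{-1/2}fr\langle\bar m,g\rangle+o(n^{-1/2}).$$
*There are $\rho,\rho',\rho''\ge0$, depending on $t$, such that*
$$\begin{aligned}
D(\mathrm{LR})&=D_0+\rho+\tfrac14(r-\tau)^2\|\bar w\|^2+\tfrac14\|(r-\tau^\circ)w^\circ\|^2,\\
D(\mathrm{LRW})&=D_0+\rho+\kappa^2+\tfrac14\|(r-\tau^\circ)w^\circ\|^2,\\
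D(\mathrm{LRC}_\alpha)&=D_0+\rho'+\kappa^2+\tfrac14\|(r-\tau^\circ)w^\circ+rm^\circ\|^2 .
\end{aligned}\tag{4.2}$$
*The last formula holds for $\mathrm C_\alpha$ with $\rho''$ in place of $\rho'$. We have $\rho'=\rho$ if the cubic form*
$$\mathcal C(e)=E\big[e'(\ddot l_{11}+s_1s_1')e\;e's_1\big]$$
*vanishes. We have $\rho''=\rho'$ if the third derivatives of $l$ in $\theta_1$ have mean zero at $0$.*

**Corollary 4.3 (Domination).** *Let $\Delta=\min_{a\ge0}\|w^\circ+m^\circ-aw^\circ\|^2$. There is a $0$-robust test, not depending on $t$, whose deficiency is at most $D(\mathrm{LRC}_\alpha)-r^2\Delta/4$ for every $t>0$.*

The gain is positive unless the traceless part of $(s_1s_1')^\perp$ is a nonnegative multiple of $w^\circ$. For $q=1$ there is no traceless part.

**Remark 4.4.**

1. The term $D_0$ is the cost of not knowing $\theta_2$, and it vanishes when $q=d$. The cost of robustness is the second term of (4.1). The tests in the last sentence of Theorem 4.1 inherit DT's first-order validity under fixed misspecification. First-order validity alone therefore costs nothing; the cost comes from requiring an accurate level.

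2. If $r^2>q$, as at conventional levels, some $t$ has $\tau=r$. At that $t$,
$$\kappa^2=\tfrac14r^2\|\bar m\|^2=D(\mathrm{LRW})-D(\mathrm{LR}).$$
Up to scale, $\bar m$ is the orthogonalized score for random heterogeneity in $\theta_1$ (Chesher, 1984). The cost of robustness is thus proportional to the information about such heterogeneity, which is also the least favourable misspecification.

3. The frontier has the parametric form
$$x=b-\frac{1-e^{-b^2}}{b},\qquad\Gamma(x)=\frac{e^{-2b^2}(e^{b^2}-1)}{b^2},\qquad b>0 .$$
Hence $1-\Gamma(x)\sim\frac32(2x)^{2/3}$ as $x\downarrow0$, and $\Gamma(1/e)\approx0.23$. A small tolerance removes much of the cost.

4. As usual for a power envelope, the tests attaining (4.1) are built for a given $t$ and $\theta_0$. The test in Corollary 4.3 uses $\theta_0$, which is known when $q=d$. LRW uses neither.

## 5 Applications to exponential families, regression and a Cauchy model

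### 5.1 Exponential families

In a full exponential family $\ddot l$ is affine in the sufficient statistic, so $w=0$. Then $\kappa^2=r^2\|\bar m\|^2/4$ for every $t$, and $D(\mathrm{LRW})-D(\mathrm{LR})=\kappa^2$.

In the mean-value parameterization, differentiating the mean of the sufficient statistic twice gives $\mathcal C=0$. Hence, for every $t$,
$$D(\mathrm{LRC}_\alpha)-D(\mathrm{LRW})=\tfrac14r^2\|m^\circ\|^2 .$$

For $q=d$ Gaussian means, $m=xx'-\mathrm{Id}$, so $\|m\|^2=2$ and $\|\bar m\|^2=2/q$. The deficiencies of LR, LRW and $\mathrm{LRC}_\alpha$ are $0$, $r^2/2q$ and $r^2/2$. At the 5% level with $q=10$, they are $0$, $0.92$ and $9.15$. For $q=1$ we recover the Hodges–Lehmann value $r^2/2$, now as a bound over all robust tests.

### 5.2 Linear regression

Let $y=x'\theta+\varepsilon$ with $q=d$, where $\varepsilon\sim N(0,1)$ is independent of $x$. In the model, $x$ is bounded and has a known distribution with $Exx'=\mathrm{Id}$. Then $w=xx'-\mathrm{Id}$ and $m=xx'(\varepsilon^2-1)$ are orthogonal, and $\mathcal C=0$. For every $t$,
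$$D(\mathrm{LRW})-D(\mathrm{LR})=\frac{r^2E|x|^4}{2q^2}\le\kappa^2,\qquad
D(\mathrm{LRC}_\alpha)-D(\mathrm{LR})=\frac{3q}{q+2}\cdot\frac{r^2E|x|^4}{2q^2},$$
with equality in the first relation when $\tau=r$.

For $q=1$, Kauermann and Carroll (2001) found that the kurtosis of the regressor governs the inefficiency of the sandwich estimator. Theorem 4.1 shows that no $0$-robust test escapes the corresponding loss of power.

For example, let $x$ be a scaled indicator of an event of probability $0.02$, with $\alpha=0.05$ and $\tau=r$. Then $\kappa^2\approx96$ observations. Taking $c=0.42$, about one percentage point of size at $n=2000$, lowers the asymptotic cost to about $22$.

### 5.3 A Cauchy model

A Möbius map carries the Cauchy location-scale family to the circular family
$$p(x;\theta)=\frac{1-|\theta|^2}{2\pi|e^{ix}-\theta|^2}=\frac1{2\pi}\Big\{1+2\sum_{k\ge1}\operatorname{Re}(\bar\theta^ke^{ikx})\Big\},$$
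where $\theta$ is complex with $|\theta|<1$. Test $\theta=0$, so that $q=d=2$. After normalization,
$$s=\sqrt2\begin{pmatrix}\cos x\\ \sin x\end{pmatrix},\qquad m=2B,\qquad w=-B,\qquad B=\begin{pmatrix}\cos2x&\sin2x\\ \sin2x&-\cos2x\end{pmatrix}.$$
Both curvatures are traceless. Thus $\kappa=0$, and the uncorrected LR test is $0$-robust. All third-order tensors vanish by the symmetry $x\mapsto x+\pi$, so $\rho=\rho'=0$. Since $\|B\|^2=1/2$,
$$D(\mathrm{LR})=D(\mathrm{LRW})=\frac{(r-\tau^\circ)^2}8,\qquad D(\mathrm{LRC}_\alpha)=\frac{(r+\tau^\circ)^2}8 .$$
Correcting the statistic loses power at every $t$, in a model where robustness is free.

## 6 Conclusion

Keeping an accurate level under misspecification has an exact price, determined by one scalar function of the data. Correcting the critical value of the LR test pays that price, while correcting the statistic also changes a component that the level does not require.

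The results concern average local power at an interior point of a smooth i.i.d. likelihood model. They do not bear on the validity of $\mathrm{LRC}_\alpha$ at a boundary, which is DT's main application. The envelope at a boundary point remains open.

## References

Amari, S. (1985). *Differential-Geometrical Methods in Statistics*. Springer.

Armstrong, T. B., P. Kline and L. Sun (2025). Adapting to misspecification. *Econometrica* 93.

Bhattacharya, R. N. and R. Ranga Rao (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12, 864–879.

Bickel, P. J., D. M. Chibisov and W. R. van Zwet (1981). On efficiency of first and second order. *Int. Statist. Rev.* 49, 169–175.

Chapman, D. G. and H. Robbins (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22, 581–586.

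Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica* 52, 865–872.

Dufour, J.-M. and P. Tuvaandorj (2025). Mixed LR-$C(\alpha)$-type tests for irregular hypotheses, general criterion functions and misspecified models. arXiv:2510.17070.

Efron, B. (1975). Defining the curvature of a statistical problem (with discussion). *Ann. Statist.* 3, 1189–1242.

Hodges, J. L. and E. L. Lehmann (1970). Deficiency. *Ann. Math. Statist.* 41, 783–801.

Kauermann, G. and R. J. Carroll (2001). A note on the efficiency of sandwich covariance matrix estimation. *J. Amer. Statist. Assoc.* 96, 1387–1396.

Kent, J. T. (1982). Robust properties of likelihood ratio tests. *Biometrika* 69, 19–27.

Kumon, M. and S. Amari (1983). Geometrical theory of higher-order asymptotics of test, interval estimator and conditional inference. *Proc. Roy. Soc. London A* 387, 429–458.

Lehmann, E. L. and C. Stein (1948). Most powerful tests of composite hypotheses. I. *Ann. Math. Statist.* 19, 495–516.

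Mukerjee, R. (1990). Comparison of tests in the multiparameter case. II. *J. Multivariate Anal.* 33, 31–48.

Pfanzagl, J. (1985). *Asymptotic Expansions for General Statistical Models*. Springer.

Pfanzagl, J. and W. Wefelmeyer (1978). An asymptotically complete class of tests. *Z. Wahrsch. Verw. Gebiete* 45, 49–72.

Rao, J. N. K. and A. J. Scott (1981). The analysis of categorical data from complex sample surveys. *J. Amer. Statist. Assoc.* 76, 221–230.

Rothenberg, T. J. (1988). Approximate power functions for some robust tests of regression coefficients. *Econometrica* 56, 997–1019.

Song, K. (2020). A uniform-in-$P$ Edgeworth expansion under weak Cramér conditions. *Statistics* 54; arXiv:1806.01431.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1–25.

## A Proofs

### Preliminaries

We use the following Edgeworth expansion (Bhattacharya and Ranga Rao, 1976, §20). The uniform version is contained in Song (2020, Corollary 2.1, with $s=4$).

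**(E)** *Consider a class of laws on $\mathbb R^q$ with mean zero, identity covariance and uniformly bounded fourth moments. Suppose their characteristic functions are uniformly bounded away from one in modulus outside a fixed ball. Then, uniformly over the class and over convex Borel sets $A$, the normalized sum of $n$ independent copies falls in $A$ with probability*
$$\int_A\{1+n^{-1/2}p_3(z)\}\phi(z)\,dz+O(n^{-1}).$$
*Here $\phi$ is the standard normal density, and $p_3$ is an odd cubic polynomial with uniformly bounded coefficients.*

Events are *negligible* if their $P_0$-probability is $O(n^{-k})$ for all $k$. Write $R_n=O_*(n^{-a})$ if $\{|R_n|>n^{-a+\eta}\}$ is negligible for every $\eta>0$. Variables with bounded moments of every order are $O_*(1)$. By Rosenthal's inequality this includes $\mathbb G_nh=n^{-1/2}\sum_i\{h(X_i)-Eh\}$ when $h$ has all moments.

Let $G$ be the Gaussian limit of $\mathbb G_n$, and let $e\sim\sigma$ be independent of $G$. Put
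$$Z_n=\mathbb G_ns_1,\qquad N_n=\mathbb G_ns_2,\qquad e_n=Z_n/|Z_n|,\qquad\zeta_n=\sqrt n(|Z_n|-r).$$
Let $y$ be a finite vector of functions that have all moments and are orthogonal to $1$ and $s_1$. It contains $s_2$ and the entries of $\ddot l^\perp$ and $(ss')^\perp$, and is enlarged as needed. Put $Y_n=\mathbb G_ny$ and $Y=G(y)$.

For a local null sequence, expand the score equation at $\theta_n$. Since $E\ddot l_{12}=0$, we have $E_{P_n}\ddot l_{12}=O(n^{-1/2})$, and so
$$E_{P_n}s_1=O(n^{-1}).\tag{A.1}$$
Hence $g$ is orthogonal to $1$ and $s_1$, and may be included in $y$. The likelihood ratio $\Lambda_n=\prod_i\{1+n^{-1/2}g_n(X_i)\}$ satisfies $E\Lambda_n^k=\{1+O(1/n)\}^n=O(1)$ for each integer $k\ge1$. Put $\Lambda=\exp\{G(g)-\|g\|^2/2\}$.

Given finitely many local null sequences, let $M_n=2+|Y_n|+\sum_j\Lambda_{n,j}$. Let $\nu_n=\sqrt nP_0^{\otimes n}$, and let $\nu=f\,d\zeta\otimes\sigma\otimes\operatorname{law}(Y)$.

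**Lemma A.1 (Local limit).**

(a) *For each $k$ and all large $n$, $\sqrt n\,E[M_n^k1\{|\zeta_n|\le x\}]\le C_k(1+x)$ for all $x\ge0$.*

(b) *The image of $\nu_n$ under $(\zeta_n,e_n,Y_n)$ converges vaguely to $\nu$.*

(c) *For all $x,\epsilon>0$, $\ \nu_n\big(|\zeta_n|\le x,\ |\log\Lambda_n-\mathbb G_ng+\|g\|^2/2|>\epsilon\big)\to0$.*

*Proof.* A spherical shell is a difference of two balls. Its standard Gaussian measure is at most a constant times its width, whatever its centre. So if we condition on all observations outside a block of at least $n/3$ of them, (E) gives
$$P(|\zeta_n|\le x\mid\text{observations outside the block})\le C(1+x)/\sqrt n.\tag{A.2}$$

Split the sample into halves, marked by primes. Since $|Y_n|\le|Y'|+|Y''|$ and $\Lambda_n=\Lambda'\Lambda''\le\Lambda'^2+\Lambda''^2$, we have $M_n\le M'+M''$. Each term depends on one half and has bounded moments. Applying (A.2) with the other half as the block proves (a).

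By local asymptotic normality, the remainder in (c) is a sum of two $o_P(1)$ terms, each depending on one half. So (A.2) also proves (c).

For (b), let $A$ be the intersection of the sphere with a convex cone, and put
$$B_n=\{z:\sqrt n(|z|-r)\in(a,b],\ z/|z|\in A\}.$$
This is a difference of two convex sets and has volume $O(n^{-1/2})$. Now let double primes denote the contribution of the last $\lfloor\delta n\rfloor$ observations, with $\delta<1/2$, and single primes that of the rest. By (E), uniformly in $z'$,
$$\sqrt n\,P(z'+Z''\in B_n)\to(b-a)\int_{rA}\phi_\delta(z-z')\,dS(z),$$
where $\phi_\delta$ is the $N(0,\delta\,\mathrm{Id})$ density and $dS$ is surface measure.

The pair $(Z',Y')$ converges in law to $\sqrt{1-\delta}\,(Z,Y)$, with $Z$ standard normal and independent of $Y$. Hence, for bounded Lipschitz $\chi$,
$$\sqrt n\,E[1\{Z_n\in B_n\}\chi(Y')]\to(b-a)f\sigma(A)\,E\chi(\sqrt{1-\delta}\,Y).$$
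By (A.2), replacing $\chi(Y')$ with $\chi(Y_n)$ changes the left side by at most $CE|Y''|\le C'\sqrt\delta$. Let $\delta\to0$. The sphere has finite partitions into arbitrarily small sets $A$ of this kind, so (b) follows. ∎

Call $\{|\zeta_n|\le x,\ |Y_n|\le x\}$ a *box*.

**Lemma A.2 (Convergence of integrals).** *Suppose that $EJ_n^2$ grows at most polynomially. Suppose that, for some $j\ge1$, $|J_n|\le M_n^j1\{|\zeta_n|\le M_n^j\}$ outside a negligible event. Suppose also that $J_n-\Psi(\zeta_n,e_n,Y_n)\to0$ in $\nu_n$-measure on each box, where $\Psi$ is locally bounded, $\nu$-integrable and continuous $\nu$-almost everywhere. Then $\sqrt n\,EJ_n\to\int\Psi\,d\nu$.*

*Proof.* The negligible event contributes $o(1)$, by Cauchy–Schwarz, so discard it. On a box, Lemma A.1(a) bounds $J_n$ in $L^2(\nu_n)$. Convergence in measure and Lemma A.1(b) then give convergence of the integral over the box.

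Outside the box, $J_n\neq0$ implies $M_n^j>x$. On $\{2^i<M_n^j\le2^{i+1}\}$ we have
$$|J_n|\le2^{1-2i}M_n^{3j}1\{|\zeta_n|\le2^{i+1}\}.$$
By Lemma A.1(a), this part contributes $O(2^{-i})$. Summing over $2^{i+1}>x$ gives $O(1/x)$. Let $x\to\infty$. ∎

### Expansions of the tests

Let $\gamma(e,Y)$ be continuous with polynomial growth. A test has **displacement** $\gamma$ if there are constants $\epsilon_n\to0$ such that, outside a negligible event,
$$\varphi_n=1\{\zeta_n>\gamma(e_n,Y_n)\}\quad\text{whenever}\quad|\zeta_n-\gamma(e_n,Y_n)|>\epsilon_n .$$
"Even" and "odd" refer to $e\mapsto-e$.

Let $\bar\Lambda_n$ be the likelihood ratio of the alternatives in (2.3), averaged over $u$. Its second moment is bounded, by Assumptions 1 and 2. Put
$$\lambda=e^{-t^2/2}F(tr),\qquad k_0=\frac{tF'(tr)}{F(tr)},\qquad T_n=\frac{\sqrt n(\bar\Lambda_n-\lambda)}{\lambda k_0}.$$

**Lemma A.3.**

(a) *If $a_n\to a$, a Neyman–Pearson test with threshold $\lambda e^{a_n/\sqrt n}$ has displacement $\gamma^*+a/k_0$. The even part of $\gamma^*$ is*
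$$\tfrac12\{\tau\bar W+\tau^\circ e'W^\circ e\},\qquad W=G(w-\Pi_2\ddot l_{11}).\tag{A.3}$$
*Outside a negligible event, $T_n=\zeta_n-\gamma^*(e_n,Y_n)+o(1)$ uniformly on $|\zeta_n|\le n^{1/8}$, and $|T_n|\ge n^{1/9}$ elsewhere.*

(b) *The LR test has a displacement $\gamma_{\rm LR}$ with even part*
$$\tfrac r2\,e'G\big(w+\Pi_2(s_1s_1')\big)e .\tag{A.4}$$
*With $K$ the mean third derivative of $l$ at $0$, the other tests have displacements*
$$\begin{aligned}
\gamma_{\rm LRW}&=\gamma_{\rm LR}+\tfrac r2G(\bar m),\\
\gamma_{\rm LRC}&=\gamma_{\rm LR}+\tfrac r2e'G(m)e+\tfrac{r^2}2\mathcal C(e),\\
\gamma_{\rm C}&=\gamma_{\rm LRC}+\tfrac{r^2}6K[(e,0)^3].
\end{aligned}\tag{A.5}$$

(c) *Every $\gamma$ is the displacement of a test that compares $\mathrm{LRC}_\alpha$ with a critical value within $n^{-1/4}$ of $r^2$.*

*Proof.* We begin with an elementary identity. Let $k$ be Lipschitz and bounded below by a positive constant. Let $Q$, $\nabla_zQ$ and $\delta$ be continuous with polynomial growth. Since $|Z_n-re_n|=|\zeta_n|/\sqrt n$,
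$$\begin{aligned}
&k(|Z_n|)\zeta_n+Q(Z_n,Y_n)-\delta(e_n,Y_n)+O_*(n^{-1/2})\\
&\qquad=k(|Z_n|)\{1+O_*(n^{-1/2})\}\{\zeta_n-\gamma(e_n,Y_n)+O_*(n^{-1/2})\},
\end{aligned}\tag{A.6}$$
where $\gamma(e,Y)=\{\delta(e,Y)-Q(re,Y)\}/k(r)$.

Put $\Xi=(Z_n',N_n')'$. For $v=O_*(1)$, Taylor's theorem gives
$$\begin{aligned}
n\{L_n(v/\sqrt n)-L_n(0)\}&=v'\Xi-\tfrac12|v|^2+n^{-1/2}R(v)+O_*(n^{-1}),\\
R(v)&=\tfrac12v'(\mathbb G_n\ddot l)v+\tfrac16K[v^3].
\end{aligned}\tag{A.7}$$
The remainder is uniform over bounded $v$. Moreover, $\mathbb G_n\ddot l=\mathbb G_n\ddot l^\perp+E[\ddot l\,(s'\Xi)]$, with $\Xi$ held fixed in the expectation. So $R$ is linear in $(Z_n,Y_n)$, up to a constant term.

(a) Averaging the exponential of (A.7) over $v=(tu,0)$ gives
$$\sqrt n\log(\bar\Lambda_n/\lambda)=k(|Z_n|)\zeta_n+Q^*(Z_n,Y_n)+O_*(n^{-1/2}),$$
where
$$k(x)=\frac{\log F(tx)-\log F(tr)}{x-r},\qquad Q^*=\frac{\int R(tu,0)e^{tu'Z_n}\sigma(du)}{F(t|Z_n|)}.$$
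The function $\log F$ is convex and increasing on $[0,\infty)$, with bounded first and second derivatives. Hence $k$ is Lipschitz, $k\ge k(0)>0$ and $k(r)=k_0$. Identity (A.6) gives the displacement, with $\gamma^*=-Q^*(re,Y)/k_0$. Exponentiating gives the statements about $T_n$.

In $Q^*(re,Y)$, the terms involving $K$ and $E[\ddot l_{11}(s_1'e)]$ are odd. The remaining part of $R(tu,0)$ is $-\tfrac12t^2u'Wu$. Differentiating $z\mapsto F(|z|)$ twice gives
$$\int u'Wu\,e^{xu'e}\sigma(du)=F(x)\bar W+\{F(x)-qF'(x)/x\}\,e'W^\circ e .$$
Taking $x=tr$ proves (A.3).

(b) By Assumption 1 and a finite net, $L_n(\theta)-L_n(0)$ is uniformly within any fixed $\epsilon$ of its mean outside a negligible event. So, outside such an event, both estimators lie in a small ball about $0$ on which $H_n\ge\frac12\mathrm{Id}$. The first-order conditions then give
$$\sqrt n\hat\theta=\Xi+O_*(n^{-1/2}),\qquad\sqrt n\tilde\theta=(0,N_n)+O_*(n^{-1/2}).$$
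By (A.7),
$$\mathrm{LR}=|Z_n|^2+n^{-1/2}Q+O_*(n^{-1}),\qquad Q=2\{R(Z_n,N_n)-R(0,N_n)\}.$$

Let $i,j$ index $\theta_1$ and $a$ index $\theta_2$, with subscripts on $l$ denoting derivatives and repeated indices summed. The part of $Q$ that is even in $Z_n$ is
$$Z_iZ_j\big\{\mathbb G_nl_{ij}^\perp+(E[l_{ij}l_a]+2E[l_{ia}l_j]+K_{ija})N_a\big\}
=Z_iZ_j\big\{\mathbb G_nl_{ij}^\perp-E[l_il_jl_a]N_a\big\}.$$
The equality is the third Bartlett identity. Applying (A.6) with $k(x)=x+r$ proves (A.4).

Next put $\mu=\ddot l+ss'$. The same Bartlett identity says that the mean derivative of $\mu$ in any coordinate $\theta_h$ is $-E[\mu l_h]$. Therefore
$$\begin{aligned}
(I_n-H_n)_{11}(\hat\theta)&=n^{-1/2}\mathbb G_nm+O_*(n^{-1}),\\
(I_n-H_n)_{11}(\tilde\theta)&=n^{-1/2}\{\mathbb G_nm+E[\mu_{11}(s_1'Z_n)]\}+O_*(n^{-1}).
\end{aligned}$$
At either estimator, $H_n=\mathrm{Id}+O_*(n^{-1/2})$, and so $V=H^{11}+(I_n-H_n)_{11}+O_*(n^{-1})$.

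The weighted chi-square quantile is smooth near equal weights, symmetric, and homogeneous of degree one. So the critical value of LRW is $r^2(1+n^{-1/2}\mathbb G_n\bar m)+O_*(n^{-1})$. Also $\sqrt nS_{n,1}(\tilde\theta)=Z_n+O_*(n^{-1/2})$, so (2.1) gives
$$\mathrm{LRC}_\alpha=\mathrm{LR}-Z_n'(I_n-H_n)_{11}(\tilde\theta)Z_n+O_*(n^{-1}).$$
Finally, expanding $L_n$ about $\tilde\theta$ and maximizing gives
$$\mathrm{LR}-nS_{n,1}'H^{11}S_{n,1}=\tfrac13n^{-1/2}K[(Z_n,0)^3]+O_*(n^{-1}).$$
The left side equals $\mathrm{LRC}_\alpha-\mathrm C_\alpha$. Now (A.6) proves (A.5).

(c) Add $2rn^{-1/2}(\gamma-\gamma_{\rm LRC})(e_n,Y_n)$, clipped to $[-n^{-1/4},n^{-1/4}]$, to the critical value $r^2$. Clipping occurs only on a negligible event, and (A.6) applies. ∎

Let $\varphi_n^*=1\{T_n>0\}$.

**Lemma A.4 (Size and deficiency).**

(a) *If $\varphi_n$ has displacement $\gamma$, then along any local null sequence*
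$$\sqrt n(E_{P_n}\varphi_n-\alpha)\to f\Big\{\frac r{2q}\langle|s_1|^2,g\rangle-E[\gamma\Lambda]\Big\}.\tag{A.8}$$
*For $\varphi_n^*$ the limit is $f\langle\pi_2+\pi^\perp,g\rangle$.*

(b) *For any test with $E\varphi_n=\alpha+o(n^{-1/2})$,*
$$D_n(\varphi_n)=\frac2f\sqrt n\,E[(\varphi_n^*-\varphi_n)T_n]+o(1).\tag{A.9}$$
*If the test also has displacement $\gamma$, then $D=E(\gamma-\gamma^*)^2$.*

*Proof.* (a) By (A.1), $Z_n$ has mean $O(n^{-1/2})$ under $P_n$. Its covariance is $\mathrm{Id}+n^{-1/2}E[s_1s_1'g]+o(n^{-1/2})$. The characteristic functions of $s_1$ under $P_n$ and $P_0$ differ uniformly by $O(n^{-1/2})$, so (E) applies after standardization.

The standardized ball $\{|Z_n|\le r\}$ is within $O(n^{-1/2})$ of a centred ball. The odd term in (E) therefore contributes $O(n^{-1})$. By rotation invariance, the Gaussian probability has derivative zero in the mean, and its derivative in the covariance is $fr/2q$ times the trace. Thus
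$$\sqrt n\{P_n(|Z_n|>r)-\alpha\}\to\frac{fr}{2q}\langle|s_1|^2,g\rangle .$$

Apply Lemma A.2 to
$$J_n=(\varphi_n-1\{\zeta_n>0\})\Lambda_n,\qquad\Psi=(1\{\zeta>\gamma\}-1\{\zeta>0\})\Lambda .$$
Outside a negligible event, $J_n$ vanishes unless $|\zeta_n|\le|\gamma|+1$. Convergence in measure follows from Lemma A.1(c) and from Lemma A.1(b), which shows that $\{|\zeta_n-\gamma|\le\epsilon_n\}$ has vanishing $\nu_n$-measure on boxes. Since $\int\Psi\,d\nu=-fE[\gamma\Lambda]$, we obtain (A.8).

The average of $\gamma^*$ over $e$ is $\tau\bar W/2$. Also $E[G(h)\Lambda]=\langle h,g\rangle$ for centred $h$, and $(s_1s_1')^\perp=w+m$. With (2.4), these give the limit for $\varphi_n^*$.

(b) Suppose first that $\varphi_n$ has displacement $\gamma$. Apply Lemma A.2 to $J_n=(\varphi_n^*-\varphi_n)T_n$. Its hypotheses follow from Lemma A.3(a), as above. We get
$$\sqrt n\,E[(\varphi_n^*-\varphi_n)T_n]\to\int(1\{\zeta>\gamma^*\}-1\{\zeta>\gamma\})(\zeta-\gamma^*)\,d\nu=\frac f2E(\gamma-\gamma^*)^2 .\tag{A.10}$$

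Now take any test with $E\varphi_n=\alpha+o(n^{-1/2})$. Let $\tilde\varphi_n$ be a Neyman–Pearson test of the same size, with threshold $\lambda e^{a_n/\sqrt n}$. Since $E\gamma^*=0$, (A.8) shows that the threshold $\lambda e^{a/\sqrt n}$ gives size $\alpha-fa/(k_0\sqrt n)+o(n^{-1/2})$. By monotonicity, $a_n\to0$. So $\tilde\varphi_n$ has displacement $\gamma^*$, and the limit (A.10) is zero for it.

As the two sizes agree,
$$\beta_n^*(E\varphi_n)-\beta_n(\varphi_n)=E[(\tilde\varphi_n-\varphi_n)(\bar\Lambda_n-\lambda)]=\frac{\lambda k_0}{\sqrt n}\,E[(\tilde\varphi_n-\varphi_n)T_n].$$
The divergence theorem gives $\beta'(t)=fe^{-t^2/2}F'(tr)$, that is, $t\beta'(t)=f\lambda k_0$. This proves (A.9), and (A.10) gives the last claim. ∎

### Theorem 4.1

*Lower bound.* We use two local null sequences. Terms are omitted below if $\pi_2=0$, $\kappa=0$ or $c=\infty$ makes them irrelevant.

The first is $P_{(0,b_1/\sqrt n)}$, with $b_1$ chosen so that its tangent is $g_1=\epsilon\pi_2$. Assumptions 1 and 2 give the required moment bounds.

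The second has tangent $g_2=b\pi^\perp/\kappa$, with $b>0$. To construct it, put $(h_0,\dots,h_d)=(1,s')$. Choose bounded functions $\psi_0,\dots,\psi_d$ with $\langle\psi_i,h_j\rangle=\delta_{ij}$, which is possible because bounded functions are dense in $L^2(P_0)$. With $\tilde g_n=g_21\{|g_2|\le n^{1/4}\}$, set
$$g_{2,n}=\tilde g_n-\sum_i\langle\tilde g_n,h_i\rangle\psi_i .$$
Then $g_{2,n}\to g_2$ in every $L^k$. For large $n$, $1+n^{-1/2}g_{2,n}$ is a density under which $s$ has mean zero.

For real $T$ and $\eta$, define
$$\mathcal K(T,\eta)=(\eta-T)_+1\{T>0\}+(T-\eta)_+1\{T\le0\}.$$
Considering the two signs of $T$ shows that, for every $\varphi\in[0,1]$,
$$(1\{T>0\}-\varphi)\,T\ \ge\ (1\{T>0\}-\varphi)\,\eta-\mathcal K(T,\eta).\tag{A.11}$$
Also $0\le\mathcal K\le|\eta|1\{|T|\le|\eta|\}$ and $\int\mathcal K(T,\eta)\,dT=\eta^2/2$.

Let $\varphi_n$ be $c$-robust. Take $T=T_n$ and $\eta=\eta_n=\sum_{j=1}^2a_j(\Lambda_{n,j}-1)$, with $a_j\ge0$. Put $c_1=0$ and $c_2=c$. The expectation $E[(\varphi_n^*-\varphi_n)\eta_n]$ is a combination of null rejection probabilities. By (2.2) and Lemma A.4(a),
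$$\liminf_n\sqrt n\,E[(\varphi_n^*-\varphi_n)\eta_n]\ge\sum_ja_j\{f\langle\pi_2+\pi^\perp,g_j\rangle-c_j\}.$$

Since $\eta_n=O_*(1)$, Lemma A.3(a) shows that, outside a negligible event, $\mathcal K(T_n,\eta_n)$ vanishes unless $|\zeta_n|\le|\gamma^*|+|\eta_n|+1$. Lemmas A.1 and A.2 therefore give
$$\sqrt n\,E\mathcal K(T_n,\eta_n)\to\frac f2E\Big\{\sum_ja_j(\Lambda_j-1)\Big\}^2=\frac f2\sum_ja_j^2(e^{\|g_j\|^2}-1).$$
The last equality uses $\langle g_1,g_2\rangle=0$.

Insert these limits in (A.9) and (A.11), and maximize over $a_1,a_2\ge0$. This yields
$$\liminf_nD_n(\varphi_n)\ge\frac{\epsilon^2D_0^2}{e^{\epsilon^2D_0}-1}+\frac{(b\kappa-c/f)_+^2}{e^{b^2}-1}.$$
Letting $\epsilon\downarrow0$ and taking the supremum over $b$ proves the lower bound in (4.1).

*Sharpness.* Let $\xi=G(\pi^\perp)/\kappa$, which is standard normal. Let $\delta$ be continuous with at most linear growth, and suppose $E\delta(\xi)=0$. By Lemma A.3(c), there is a test of the stated form with displacement
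$$\gamma=\gamma^*+G(\pi_2)+\kappa\,\delta(\xi).$$
The last term is omitted if $\kappa=0$, and the test is then $0$-robust with deficiency $D_0$.

If $\kappa>0$, Lemma A.4 shows that the deficiency is $D_0+\kappa^2E\delta(\xi)^2$. The limit (A.8) equals
$$f\kappa\{h-E\delta(\xi+h)\},\qquad h=\langle\pi^\perp,g\rangle/\kappa .$$
For correctly specified sequences $g$ lies in the span of $s_2$, so $h=0$ and this limit vanishes. Hence the test is $c$-robust if
$$E\delta(\xi+h)\ge h-x\quad\text{for all real }h,\qquad x=c/f\kappa .\tag{A.12}$$
For $c=0$ take $\delta(z)=z$. For $c=\infty$ take $\delta=0$. Both choices attain (4.1).

For $0<c<\infty$, fix $x'\in(0,x)$. By continuity, some $b>0$ satisfies $x'=b-(1-e^{-b^2})/b$. Put
$$a=e^{-b^2}/b,\qquad\delta_\infty(z)=a(e^{bz-b^2/2}-1).$$
Then $E\delta_\infty(\xi+h)=a(e^{bh}-1)$. This function of $h$ is strictly convex and is tangent to $h-x'$ at $h=b$. Moreover,
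$$E\delta_\infty(\xi)^2=a^2(e^{b^2}-1)=\frac{(b-x')^2}{e^{b^2}-1}\le\Gamma(x').$$
Equality holds here. Indeed, for $h>x'$, Cauchy–Schwarz gives
$$(h-x')^2\le\big\{E[\delta_\infty(\xi)(e^{h\xi-h^2/2}-1)]\big\}^2\le(e^{h^2}-1)\,E\delta_\infty(\xi)^2 .$$
This also proves the parametric form in Remark 4.4(3).

It remains to obtain linear growth. Let $\delta_j$ agree with $\delta_\infty$ on $(-\infty,j]$ and continue along its tangent line, and then subtract its $N(0,1)$ mean. As $j\to\infty$, $E\delta_j(\xi)^2\to\Gamma(x')$.

The convex functions $h\mapsto E\delta_j(\xi+h)-h$ converge pointwise, hence locally uniformly. Their limit is strictly convex, with minimum $-x'$ at $b$. For large $j$ their minima therefore lie in $[b-1,b+1]$ and exceed $-x$. So (A.12) holds for $\delta_j$.

Finally, $\Gamma$ is a finite supremum-valued function of the convex maps $x\mapsto(b-x)_+^2/(e^{b^2}-1)$, so it is convex and continuous on $(0,\infty)$. Letting $x'\uparrow x$ completes the proof. ∎

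### Theorem 4.2

By (A.4), the average of $\gamma_{\rm LR}$ over $e$ is $\frac r2G(\bar w+\Pi_2|s_1|^2/q)$. Since $(|s_1|^2)^\perp/q=\bar w+\bar m$, the limit (A.8) for LR is $\frac12fr\langle\bar m,g\rangle$. By (A.5), each of the other three tests adds $\frac r2G(\bar m)$ to the average over $e$. Their limits in (A.8) are therefore zero, so they are $0$-robust.

For all four tests, Lemma A.4(b) gives $D=E(\gamma-\gamma^*)^2$. By (A.3) and (A.4), the even part of $\gamma_{\rm LR}-\gamma^*$ is
$$G(\pi_2)+\tfrac12(r-\tau)G(\bar w)+\tfrac12(r-\tau^\circ)e'G(w^\circ)e+\tfrac12e'G\big(\Pi_2(rs_1s_1'+\tau^\circ\ddot l_{11})^\circ\big)e .\tag{A.13}$$
These four terms and the odd part are mutually orthogonal. This is because traceless quadratic forms have mean zero over $e$, and $G(s_2)$ is independent of $G(h^\perp)$ for every $h$.

Let $\rho$ be the sum of the second moments of the last term in (A.13) and of the odd part. This gives the first line of (4.2).

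By (A.5), LRW changes only the second term of (A.13), which becomes $G(\pi^\perp)$. The $\mathrm{LRC}_\alpha$ test makes the same change. It also adds $\frac r2e'G(m^\circ)e$ to the third term and $\frac{r^2}2\mathcal C(e)$ to the odd part. The $\mathrm C_\alpha$ test further adds $\frac{r^2}6K[(e,0)^3]$ to the odd part. Defining $\rho'$ and $\rho''$ like $\rho$, with these odd parts, proves the remaining statements. ∎

### Corollary 4.3

Put $v=w^\circ+m^\circ$, and let $a\ge0$ attain $\Delta$. By Lemma A.3(c), there is a test with displacement
$$\gamma_{\rm LRC}-\tfrac r2e'G(v-aw^\circ)e .$$
It does not depend on $t$. The average of its displacement over $e$ equals that of $\gamma_{\rm LRC}$, so it is $0$-robust by (A.8).

Its deficiency is that of $\mathrm{LRC}_\alpha$, with $\frac14\|rv-\tau^\circ w^\circ\|^2$ replaced by $\frac14\|raw^\circ-\tau^\circ w^\circ\|^2$. The point $raw^\circ$ is the projection of $rv$ on the ray generated by $w^\circ$. This ray contains $\tau^\circ w^\circ$, since $\tau^\circ>0$. The projection inequality for convex sets gives
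$$\|rv-\tau^\circ w^\circ\|^2\ge r^2\Delta+\|raw^\circ-\tau^\circ w^\circ\|^2,$$
which proves the claim. ∎
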